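# Jitter tolerance of synchronous states in sparse neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much spike-time jitter the synchronous state tolerates in a random network of $N$ excitatory and inhibitory neurons with fixed in-degrees and exponential pulses. The phase response curve is non-negative, and the neurons are insensitive to input around their spikes. Under explicit conditions that keep the nontrivial Floquet exponents uniformly negative, the worst-case tolerance is $N^{-\gamma+o(1)}$. Below this scale every jitter dies out. Above it, a suitable jitter of one volley widens a later volley by an amount independent of $N$. The exponent $\gamma\in(0,1/2)$ solves a scalar equation involving the in-degrees and the pulse-widths. Both bounds hold for the full nonlinear dynamics.

## I. Introduction

The stability of synchrony among pulse-coupled oscillators has been studied for global coupling [2], for inhibitory networks with complex wiring [3], and for mean-field networks with pulses of finite width [4]. Afifurrahman, Ullner and Politi [1] considered two sparsely connected populations with different pulse-widths. They derived the Floquet operator and computed its spectrum numerically. They then confirmed the leading exponent with perturbations of small finite amplitude.

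Here we ask how small a finite perturbation must be. For a given network, linear stability guarantees that some amount of jitter is harmless. It does not say whether that amount stays positive as the network grows.

We show that it does not. Let the wiring be random, with in-degrees $K_e,K_i$ independent of $N$, and let the stability conditions (S1)–(S3) of Sec. III hold. Then the largest amplitude for which every jitter keeps all later volleys narrow is $N^{-\gamma+o(1)}$, with $\gamma=1-1/p_*$. In the limit of short pulses, $p_*\in(1,2)$ is the root of

$$K_e^{1-p}|\kappa_e|^p+K_i^{1-p}|\kappa_i|^p=(1-|R|)^p. \tag{1}$$

Here $\kappa_e,\kappa_i$ measure the response of a spike time to delays of the two fields, and $R$ is the conditional multiplier of Ref. [1]. The mechanism is that $\kappa_e$ and $\kappa_i$ have opposite signs. Their effects partly cancel under a common time shift, but they add up when excitation is early and inhibition is late.

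Thresholds that vanish in spite of linear stability are familiar from shear flows [5], and amplification along chains is the subject of string stability [6]. The role of non-normality in synchronization is debated in Ref. [7]. The closest analytical results for random networks [8,9] concern the linear mean-square response to random perturbations, which does not detect the present effect. A perturbation scale that shrinks with $N$ was also found, by a different mechanism, in the asynchronous regime [10]. We are not aware of an earlier determination of a worst-case nonlinear threshold exponent for synchrony on sparse random networks.

Several tools are borrowed. The $\ell^2$ estimate adapts Bordenave's tangle-free trace method [11], applied to digraphs by Coste [12]. Interpolation to other $\ell^q$ norms is used for expanders in Ref. [13], and sorting walks by entropy is standard in the study of cutoff [14]. The last nonlinear step is a bootstrap in the spirit of Ref. [15].

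In Sec. II we define the model and its return map. Sec. III introduces $\gamma$, states the theorem and bounds the linearized dynamics. In Sec. IV we treat finite amplitudes and complete the proof. Sec. V evaluates $\gamma$ for the parameters of Ref. [1], and Sec. VI lists open problems.

## II. Model

We use the model of Ref. [1]. The phase of neuron $j$ obeys

$$\dot\Phi^j=1+J\,\Gamma(\Phi^j)(E^j-I^j),\qquad J>0 .$$

At $\Phi^j=1$ the neuron fires, and its phase is then held at $0$ for a refractory time $t_r>0$. The field $E^j$ decays at rate $\alpha$ and jumps by $\alpha$ at each incoming excitatory spike. The field $I^j$ decays at rate $\beta$ and jumps by $g\beta>0$ at each inhibitory one.

The phase response curve $\Gamma$ vanishes outside an interval $(\underline\Phi,\overline\Phi)$, with $\underline\Phi<0<\overline\Phi<1$. Inside, it is positive and $C^2$ up to the endpoints, and it tends to zero at $\underline\Phi$. The choice of Ref. [1] is $\Gamma=\Phi-\underline\Phi$.

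Each population contains at least $c_0N$ neurons, for a fixed $c_0>0$. Every neuron has $K=K_e+K_i$ input *slots* $s$, of which the first $K_e$ are excitatory. The integers $K_e,K_i\ge1$ are fixed. Slot $s$ of neuron $j$ is fed by a neuron $j\cdot s$, drawn uniformly and independently from the corresponding population.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Self-connections and repeated inputs are absent with probability bounded away from zero, so all results also hold if they are forbidden.

We assume that there is a synchronous period-1 orbit, of period $T$, which first reaches $\overline\Phi$ at a time $\bar t$ with velocity $\dot{\overline\Phi}>0$. Its fields are $E(t)=E_\circ e^{-\alpha t}$ and $I(t)=I_\circ e^{-\beta t}$, where

$$E_\circ=\frac{K_e\alpha}{1-A_e},\quad I_\circ=\frac{gK_i\beta}{1-A_i},\quad A_e=e^{-\alpha T},\quad A_i=e^{-\beta T}.$$

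Let the $n$th spike of neuron $j$ occur at $nT+\tau_j(n)$. The width of the $n$th volley is

$$\Delta(n)=\max_j\tau_j(n)-\min_j\tau_j(n).$$

Between volleys $n-1$ and $n$, the fields of neuron $j$ are the synchronous ones delayed by some amounts $\tau^e_j(n)$ and $\tau^i_j(n)$. While $\Delta<\min(t_r,1-\overline\Phi)$, every spike arrives when its target is insensitive. The dynamics is then exactly

$$\begin{aligned}
e^{\alpha\tau_j^e(n+1)}&=A_e e^{\alpha\tau_j^e(n)}+\frac{1-A_e}{K_e}\sum_{s\le K_e}e^{\alpha\tau_{j\cdot s}(n)},\\
e^{\beta\tau_j^i(n+1)}&=A_i e^{\beta\tau_j^i(n)}+\frac{1-A_i}{K_i}\sum_{s>K_e}e^{\beta\tau_{j\cdot s}(n)},\\
\tau_j(n+1)&=\tau_j(n)+\Psi\big(\tau^e_j(n+1)-\tau_j(n),\ \tau^i_j(n+1)-\tau_j(n)\big).
\end{aligned}\tag{2}$$

Here $T+\Psi$ is the interspike interval of a neuron whose fields are delayed by the two arguments. By transversality $\Psi$ is $C^2$ near the origin, where it vanishes. Its partial derivatives there are

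$$\kappa_e=-\alpha\int_{t_r}^{\bar t}S(t)E(t)\,dt,\qquad \kappa_i=\beta\int_{t_r}^{\bar t}S(t)I(t)\,dt,$$

$$S(t)=\frac{J\,\Gamma(\Phi(t))}{\dot{\overline\Phi}}\exp\Big[J\int_t^{\bar t}\Gamma'(\Phi)(E-I)\,dt'\Big]>0 .$$

Hence $\kappa_e<0<\kappa_i$. The conditional multiplier, which describes one neuron in unperturbed fields, is $R=1-\kappa_e-\kappa_i$.

Put $x_j=(\tau_j,\tau_j^e,\tau_j^i)$, and let $|x_j|$ be its maximum norm. There is a $\delta_1>0$, independent of the network, such that Eq. (2) applies whenever all $3N$ components of $x(n)$ lie in an interval of length $\delta_1$. In that region it reads

$$x(n+1)=Lx(n)+Q(x(n)),\qquad |Q(x)_j|\le C\max_s\big(|x_j|^2,|x_{j\cdot s}|^2\big), \tag{3}$$

where $L$ is the Floquet operator of Ref. [1]. Constants $C$ never depend on $N$. If $\mathbf 1$ denotes the vector of ones, time invariance gives $L\mathbf 1=\mathbf 1$ and $Q(x+c\mathbf 1)=Q(x)$.

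A *jitter* is an initial condition with $\tau^e(0)=\tau^i(0)=0$, so that only the spike times of one volley are displaced. Its amplitude is $\max_j|\tau_j(0)|$. The *tolerance* $\varepsilon_N(\delta,\mu)$ is the supremum of the $\varepsilon$ such that every jitter of at most $N^\mu$ neurons, with amplitude at most $\varepsilon$, gives $\Delta(n)\le\delta$ for all $n$. The case $\mu=1$ allows all neurons to be jittered.

## III. Linear stability analysis

### A. General theory

Let $(P_sx)_j=x_{j\cdot s}$ and $\mathbf e=(1,0,0)^{\mathsf T}$. Linearizing Eq. (2) gives

$$L=D\otimes\mathrm{Id}+\sum_s b_s\mathbf e^{\mathsf T}\otimes P_s,\qquad D=\begin{pmatrix}R&\kappa_eA_e&\kappa_iA_i\\0&A_e&0\\0&0&A_i\end{pmatrix}.$$

Here $b_s=\frac{1-A_e}{K_e}(\kappa_e,1,0)^{\mathsf T}$ for excitatory slots and $b_s=\frac{1-A_i}{K_i}(\kappa_i,0,1)^{\mathsf T}$ for inhibitory ones. Write $\kappa_s,A_s,K_s$ for the parameters of the population feeding slot $s$. The transfer function of one connection is

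$$h_s(z)=\mathbf e^{\mathsf T}(z-D)^{-1}b_s=\frac{\kappa_s(1-A_s)\,z}{K_s(z-R)(z-A_s)} .$$

For $r>r_0=\max(|R|,A_e,A_i)$ and $1\le p\le2$, define

$$H(p,r)=\max_{|z|=r}\sum_s|h_s(z)|^p. \tag{4}$$

The maximum is attained at $z=r$ or $z=-r$. Indeed, $|h_s|^{-2}$ is proportional to $(r^2+R^2-2rRc)(r^2+A_s^2-2rA_sc)$, with $c=\cos\arg z$. For $R\ge0$ this decreases with $c$. For $R<0$ it is positive and concave, so $|h_s|^p$ is convex in $c$.

We make three assumptions.

- **(S1)** $|R|<1$, that is, the conditional Lyapunov exponent is negative.
- **(S2)** The orbit is linearly stable against homogeneous perturbations. That is, $L_0=D+\sum_sb_s\mathbf e^{\mathsf T}$ has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $\rho_0<1$.
- **(S3)** $H(2,1)<1$.

We shall see that they imply linear stability of the network w.h.p.

For real $z$ with $|z|>r_0$,

$$\frac{zh_s'(z)}{h_s(z)}=1-\frac z{z-R}-\frac z{z-A_s}<0, \tag{5}$$

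because both fractions exceed $1/2$. Thus $H(p,r)$ decreases strictly from $\infty$ to $0$ as $r$ increases. Where $H\le1$, all $|h_s|$ are smaller than $1$, so $H$ also decreases strictly with $p$.

From now on $p$, $q$ and $\theta\in[0,1/2]$ are linked by $\theta=1/q=1-1/p$. The equation $H(p,\Lambda)=1$ defines a continuous, strictly decreasing function $\Lambda(\theta)$. By (S3), $\Lambda(1/2)<1$. On the other hand,

$$H(1,1)\ge\sum_s|h_s(1)|=\frac{|\kappa_e|+|\kappa_i|}{\kappa_e+\kappa_i}>1,$$

so $\Lambda(0)>1$. There is therefore a unique $\gamma\in(0,1/2)$ with $\Lambda(\gamma)=1$. Explicitly,

$$\gamma=1-\frac1{p_*},\qquad \max_{z=\pm1}\sum_s|h_s(z)|^{p_*}=1. \tag{6}$$

This reduces to Eq. (1) as $A_e,A_i\to0$, and for arbitrary pulse-widths if $R\ge0$.

**Theorem.** *Consider the network of Sec. II under (S1)–(S3). There is a $\delta_0>0$ such that, for all fixed $\delta\in(0,\delta_0]$ and $\mu\in(0,1]$,*

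$$\frac{\log\varepsilon_N(\delta,\mu)}{\log N}\longrightarrow-\mu\gamma\qquad\text{in probability.}$$

*Moreover, for each $\eta>0$, w.h.p. every jitter of at most $N^\mu$ neurons with amplitude at most $N^{-\mu\gamma-\eta}$ relaxes exponentially to synchrony.*

The proof starts from an expansion of $L^n$ over words $w=s_1\cdots s_m$ of slots. Write $|w|=m$, $j\cdot w=j\cdot s_1\cdots s_m$ and $(P_wx)_j=x_{j\cdot w}$. Then

$$L^n=\sum_{|w|\le n}U_n(w)\otimes P_w ,$$

where $U_n=D^n$ for the empty word, and otherwise

$$\sum_nU_n(w)z^{-n-1}=(z-D)^{-1}b_{s_1}\,h_{s_2}(z)\cdots h_{s_m}(z)\,\mathbf e^{\mathsf T}(z-D)^{-1}.$$

A *class* $\mathcal C$ consists of all words with a given first letter and given numbers of excitatory and inhibitory letters after it. The empty word is a class by itself. The matrix $U_n(w)$ depends only on the class of $w$, and there are $O(n^2)$ classes of length at most $n$.

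On the circle $|z|=\Lambda(\theta)$ we have $|\mathcal C|\,|h_{s_2}\cdots h_{s_m}|^p\le(\sum_s|h_s|^p)^{m-1}\le1$. Cauchy's formula then gives

$$|U_n(\mathcal C)|\le C\,\Lambda(\theta)^n\,|\mathcal C|^{\theta-1}\qquad\text{for every }\theta\in[0,1/2]. \tag{7}$$

### B. Sums over walks

Let $B_{\mathcal C}=\sum_{w\in\mathcal C}P_w$, and let $\Pi$ subtract the average over neurons. Norms are not normalized: $\|x\|_q^q=\sum_j|x_j|^q$. A factor $N^{o(1)}$ in a bound means that the bound holds (w.h.p., if it is random) with $N^\epsilon$ in its place, for every fixed $\epsilon>0$.

**Lemma.** *For every fixed $C_1$, w.h.p. all classes of length at most $C_1\log N$ satisfy*

$$\|\Pi B_{\mathcal C}\|_{q}\le N^{o(1)}|\mathcal C|^{1-\theta},\qquad 0\le\theta\le1/2 . \tag{8}$$

*Proof.* Let $m_0=\lfloor c\log N\rfloor$, with $c>0$ so small that $(2K/c_0)^{2m_0}\le N^{1/2}$. We first bound $\Pi W^m$ for $1\le m\le m_0$, where $W=\sum_s\omega_sP_s$ has deterministic complex weights with $\sum_s|\omega_s|^2=1$.

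*Removing tangles.* A potential edge $u=(j,s,k)$ leads from $j$ to a neuron $k$ of the population feeding slot $s$. Let $1_u$ indicate that $j\cdot s=k$, let $\bar p_u\le1/(c_0N)$ be its mean, and put $X_u=1_u-\bar p_u$. The *rank* of a connected multigraph with $V$ vertices and $E$ edges is $\chi=E-V+1$. A directed walk is *tangled* if its edges form a graph of rank at least two.

Follow a word from a given neuron, revealing slots as needed. A tangle requires two newly revealed slots to fall on neurons already visited. So the network contains a tangled walk of length at most $m_0$ with probability at most $NK^{m_0}m_0^4/(c_0N)^2\to0$.

In the absence of such walks, $(W^m)_{jk}$ is the sum of $\prod_t\omega_{s_t}1_{u_t}$ over untangled potential walks from $j$ to $k$. Let $X^{(m)}$ be the same sum with $X_u$ in place of $1_u$. The identity

$$\prod_t1_{u_t}=\prod_tX_{u_t}+\sum_t1_{u_1}\cdots1_{u_{t-1}}\,\bar p_{u_t}\,X_{u_{t+1}}\cdots X_{u_m}$$

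gives

$$W^m=X^{(m)}+\sum_{t=1}^m\big[W^{t-1}(\mathbb EW)X^{(m-t)}-Z_t\big].$$

Here $Z_t$ is the weighted sum of the $t$th term of the identity over tangled walks whose parts before and after step $t$ are both untangled. The range of $\mathbb EW$ consists of constants, which $W$ preserves. Therefore

$$\Pi W^m=\Pi X^{(m)}-\sum_t\Pi Z_t. \tag{9}$$

*Counting patterns.* A *pattern* is a connected directed multigraph covered by an ordered list of $M$ untangled walks of length at most $m_0$, taken up to isomorphism. For fixed $M$, there are at most $(\log N)^{C(\chi+1)}$ patterns of rank $\chi$.

To see this, mark the endpoints of the walks and the vertices of degree at least three. Since $\sum(\deg-2)=2\chi-2$, there are at most $2\chi+4M$ marks. They cut the graph into at most $3\chi+4M$ directed segments, each specified by its ends and its length.

An untangled walk is either a simple path, or it follows a path to a cycle, winds around it and possibly leaves along another path. It is thus determined by its start, its length and its set of segments. The count follows.

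*The main term.* Fix an integer $\ell$ and expand $\mathbb E\operatorname{tr}(X^{(m)}X^{(m)*})^\ell$ over patterns with $M=2\ell$. At most $\ell$ vertices lack an outgoing edge, and $V_0\le\ell$ vertices lack an incoming one. Call an edge *plain* if it is the only edge leaving its initial vertex. At most $2(\chi+\ell)$ edges are not plain.

The expectation factorizes over slots. A plain edge gives zero if it is traversed once, and at most $|\omega_s|^2\bar p_u$ in modulus otherwise. If $k$ distinct edges share a slot, they give at most $\mathbb E\prod(1_u+\bar p_u)=(k+1)\bar p_u^k\le(2\bar p_u)^k$.

Fix the slot labels, and assign to each vertex one of its incoming edges, if it has any. The factor $\bar p_u$ of that edge cancels the number of choices of the neuron at the vertex. The sum of $\prod_u\bar p_u$ over neuron labels is then at most

$$N^{V_0}(c_0N)^{-(E-V+V_0)}\le c_0^{-(\chi+\ell)}N^{1-\chi}.$$

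Summing over slot labels gives a factor $\sum_s|\omega_s|^2=1$ for each plain edge and at most $2K$ for each other edge. Altogether,

$$\mathbb E\|X^{(m)}\|_2^{2\ell}\le\sum_{\chi\ge0}(\log N)^{C(\chi+1)}N^{1-\chi}=N^{1+o(1)}.$$

*The remainders.* Expand $\mathbb E\operatorname{tr}Z_tZ_t^*$ over pairs of walks. Cut each walk into three parts at step $t$, and treat the two middle edges as new edges even if they coincide with others. This gives patterns with $M=6$ and $\chi\ge2$. Each of the at most $2m$ edges contributes at most $2\bar p_u$ and has at most $K$ labels. Hence

$$\mathbb E\|Z_t\|_2^2\le(2K/c_0)^{2m}\sum_{\chi\ge2}(\log N)^{C(\chi+1)}N^{1-\chi}\le N^{-1/2+o(1)}.$$

Since $\ell$ is arbitrary, Markov's inequality and Eq. (9) give $\|\Pi W^m\|_2\le N^{o(1)}$. This holds simultaneously for all $m\le m_0$ and for any prescribed list of $O(\log^3N)$ weight vectors. It extends to $m\le C_1\log N$ because $\Pi W^{m+m'}=\Pi W^m\,\Pi W^{m'}$.

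*Extracting a class.* Let $B$ be the sum of $P_w$ over the $\mathcal N$ words with $m_e$ excitatory and $m_i$ inhibitory letters, where $m=m_e+m_i\ge1$. Take $\omega_s=\zeta\sqrt{m_e/(mK_e)}$ on excitatory slots and $\omega_s=\sqrt{m_i/(mK_i)}$ on inhibitory ones.

Averaging $\zeta^{-m_e}W^m$ over the $(m+1)$th roots of unity $\zeta$ gives $\sqrt{P/\mathcal N}\,B$. Here $P\ge1/(m+1)$ is the probability of the mode $m_e$ of the binomial law with parameters $m$ and $m_e/m$. Thus $\|\Pi B\|_2\le N^{o(1)}\mathcal N^{1/2}$.

Out-degrees are binomial with bounded mean, so w.h.p. none exceeds $\log N$, and $\|P_s\|_2\le\sqrt{\log N}$. A class of nonempty words has $\Pi B_{\mathcal C}=\Pi P_s\,\Pi B$, with $B=\mathrm{Id}$ for one-letter words. This proves Eq. (8) for $q=2$. For $q=\infty$ the norm is at most $2|\mathcal C|$. The Riesz–Thorin theorem gives the remaining cases. ∎

### C. Growth rates

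Equations (7) and (8) give $\|\Pi L^n\|_q\le N^{o(1)}\Lambda(\theta)^n$ for $n\le C_1\log N$. The average $\bar x=x-\Pi x$ of a linear solution obeys

$$\bar x(n+1)=L_0\bar x(n)+(1-\Pi)L\Pi x(n),$$

and $\|L\|_q\le C\log N$. By (S2), the powers of $L_0$ are bounded, and modulo $\mathbf 1$ their exponential rate is at most $\rho_0$. Let $\|x\|_q'=\min_c\|x-c\mathbf 1\|_q$ be the distance from synchrony. Summing the recursion gives, for $n\le C_1\log N$,

$$\|L^n\|_q\le N^{o(1)}\max(\Lambda(\theta),1)^n,\qquad \|L^nx\|'_q\le N^{o(1)}\max(\Lambda(\theta),\rho_0)^n\|x\|_q'. \tag{10}$$

Taking $q=2$ and $n=\lceil\log N\rceil$ shows that, w.h.p., every Floquet multiplier $Z$ other than that of the time shift satisfies

$$|Z|\le\max(\Lambda(1/2),\rho_0)+o(1)<1. \tag{11}$$

The synchronous state is thus linearly stable, with a margin independent of $N$.

## IV. Finite-amplitude perturbations

As long as Eq. (3) applies,

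$$x(n)=L^nx(0)+\sum_{l<n}L^{n-1-l}Q(x(l)),\qquad \|Q(x)\|_q\le C\log N\,(\|x\|_q')^2. \tag{12}$$

The logarithm comes from the bound on the out-degrees.

### A. Jitter below the threshold

Fix $\eta>0$ and $\theta\in(\gamma,1/2]$, and choose $\rho$ with $\max(\Lambda(\theta),\rho_0)<\rho<1$. At $n=\lceil\log N\rceil$, the factor in the second bound of Eq. (10) is w.h.p. below $\rho^n$. By iteration, $\|L^nx\|_q'\le N^{\eta/4}\rho^n\|x\|_q'$ for all $n$.

Suppose that $\|x(0)\|_q\le N^{-\eta}$. We claim that

$$\|x(n)\|_q'\le2N^{-3\eta/4}\rho^n\qquad\text{for all }n.$$

If this holds at earlier times, then Eq. (3) applies at those times. The linear term in Eq. (12) is at most $N^{-3\eta/4}\rho^n$, and the sum is at most $CN^{-5\eta/4}\rho^n\log N$. This closes the induction.

A jitter of at most $N^\mu$ neurons with amplitude $N^{-\mu\gamma-2\eta}$ has $\|x(0)\|_q\le N^{-\eta}$ once $\theta\le\gamma+\eta$. Since $\eta$ is arbitrary, this proves the lower bound on $\varepsilon_N$ and the last statement of the theorem.

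### B. A jitter that focuses on one neuron

We now take $\theta<\gamma$, with $q\le1+1/\gamma$, at a point where $\Lambda$ is differentiable. Since $\Lambda$ is monotone, such points exist arbitrarily close to $\gamma$. Write $\Lambda=\Lambda(\theta)>1$, and let $z=\pm\Lambda$ attain the maximum in Eq. (4).

By Eq. (5), the equation $\sum_s|h_s(z)|^p=1$ defines $|z|$ locally as a smooth function of $\theta$ with negative derivative. This function touches $\Lambda(\cdot)$ from below. Hence

$$\sigma=-\Lambda'(\theta)/\Lambda(\theta)>0 .$$

Define

$$\xi_s=\frac{|h_s(z)|^p}{h_s(z)},\qquad \xi_w=\xi_{s_1}\cdots\xi_{s_m}.$$

Then $\sum_s\xi_sh_s(z)=1$ and $\sum_s|\xi_s|^q=1$. If $\nu(w)$ is the size of the class of $w$, it follows that $|\xi_w|\le\nu(w)^{-\theta}$. The values $\xi_e,\xi_i$ on the two populations have opposite signs.

*The solution on a tree.* If all neurons $j\cdot w$ were distinct, the jitter $\tau_{j\cdot w}=\xi_w$ would evolve linearly into $\xi_wY(n)$, where

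$$Y(n)=\sum_w\xi_wU_n(w)\mathbf e=\Big(D+\sum_s\xi_sb_s\mathbf e^{\mathsf T}\Big)^n\mathbf e .$$

Its generating function is

$$\sum_nY(n)\zeta^{-n-1}=\frac{\psi(\zeta)}{(\zeta-R)\big[1-\sum_s\xi_sh_s(\zeta)\big]},\qquad \psi(\zeta)=\Big(1,\frac{(1-A_e)\xi_e}{\zeta-A_e},\frac{(1-A_i)\xi_i}{\zeta-A_i}\Big)^{\mathsf T}.$$

For $|\zeta|\ge\Lambda$, Hölder's inequality gives $|\sum_s\xi_sh_s(\zeta)|\le1$. By its equality case, the sum equals $1$ only if $h_s(\zeta)=h_s(z)$ for all $s$. This means $\zeta=z$ or $\zeta z=RA_s$, and the latter is impossible because $|\zeta z|>1$. The pole at $z$ is simple by Eq. (5). Therefore

$$Y(n)=C_Yz^n[\psi(z)+o(1)],\qquad C_Y\ne0,\qquad|\psi(z)|=1. \tag{13}$$

*The relevant classes.* Fix $0<\eta<\mu/3$ and set

$$n_*=\lfloor(\mu-5\eta/2)\,\sigma^{-1}\log N\rfloor .$$

Call a class *central* if $N^{\mu-3\eta}\le|\mathcal C|\le N^{\mu-2\eta}$. For a small $\epsilon>0$, apply Eq. (7) at $\theta+\epsilon$ to smaller classes and at $\theta-\epsilon$ to larger ones. In both cases, for $n\le n_*$,

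$$|U_n(\mathcal C)|\,|\mathcal C|^{1-\theta}\le C\Lambda(\theta\pm\epsilon)^{n_*}|\mathcal C|^{\pm\epsilon}\le C\Lambda^{n_*}N^{-\epsilon\eta/2+o(\epsilon)}.$$

Fixing $\epsilon$ small enough, we obtain a $c_1>0$ such that

$$|U_n(\mathcal C)|\,|\mathcal C|^{1-\theta}\le\Lambda^{n_*}N^{-c_1}\qquad\text{for all non-central }\mathcal C. \tag{14}$$

*The jitter.* Fix a neuron $j$, and let $j'$ be an independent uniformly chosen neuron. For words of length $O(\log N)$,

$$\mathbb P(j\cdot w=j\cdot w')\le N^{-1+o(1)}\ \ (w\ne w'),\qquad \mathbb P(j'\cdot w=j\cdot w')\le N^{-1+o(1)}. \tag{15}$$

Indeed, when the two walks are revealed step by step, equality requires $j'$ or a newly revealed slot to fall on a neuron already seen.

Let $\mathcal S$ be the set of words with $|w|\le2n_*$ and $N^{\mu-3\eta}\le\nu(w)\le N^{\mu-\eta}$. It has at most $N^{\mu-\eta+o(1)}$ elements. Call $w\in\mathcal S$ *clean* if no other word of $\mathcal S$ leads from $j$ to the same neuron. Put $f_{j\cdot w}=\xi_w$ for clean $w$, and $f=0$ elsewhere. Then

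$$\|f\|_\infty\le N^{-\theta(\mu-3\eta)},\qquad \|f\|_q^q\le\sum_{|w|\le2n_*}|\xi_w|^q=2n_*+1 .$$

Our jitter is

$$\tau(0)=af,\qquad a=\frac{d}{C_Yz^{n_*}}, \tag{16}$$

where the constant $d>0$ is chosen below. For large $N$, it involves fewer than $N^\mu$ neurons and has amplitude at most $N^{-\theta(\mu-3\eta)}$.

*Its linear evolution.* Let $y(n)=L^nx(0)$. By Eq. (10),

$$\|y(n)\|_q\le N^{o(1)}\Lambda^{n-n_*},\qquad n\le n_*. \tag{17}$$

Let $m_1=\lfloor c_2\log N\rfloor$, with $c_2>0$ small. We require that $m_1\le n_*/2$ and $K^{m_1}\binom{n_*+m_1}{m_1}\le N^\eta$. By Eq. (15), we may also assume that w.h.p. the neurons $j\cdot v$ with $|v|\le m_1$ are distinct. We claim that, for $c_2$ small enough, w.h.p.

$$\sum_{n\le n_*}\ \sum_{|v|\le m_1}\big|y_{j\cdot v}(n)-a\xi_vY(n)\big|=o(1). \tag{18}$$

To prove this, write

$$y_{j\cdot v}(n)-a\xi_vY(n)=y_{j'}(n)+a\sum_{\mathcal C}U_n(\mathcal C)\mathbf e\sum_{w\in\mathcal C}\big(f_{j\cdot vw}-f_{j'\cdot w}-\xi_{vw}\big).$$

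By Eq. (17), at most $N^{1/2+o(1)}$ neurons $k$ have $|y_k(n)|>N^{-\theta/2}$ for some $n\le n_*$. W.h.p. $j'$ is not among them.

For any class, the inner sum is at most $2\|\Pi B_{\mathcal C}f\|_q+|\mathcal C|^{1-\theta}\le N^{o(1)}|\mathcal C|^{1-\theta}$ in modulus. By Eq. (14), the non-central classes contribute at most $N^{-c_1+o(1)}$.

If $w$ lies in a central class, then $vw\in\mathcal S$. This is because adding at most $m_1$ letters multiplies $\nu$ by a factor between $1$ and $K^{m_1}\binom{n_*+m_1}{m_1}$. The summand then vanishes unless $vw$ is not clean or $j'\cdot w\in j\cdot\mathcal S$. By Eq. (15), this has probability at most $N^{-\eta+o(1)}$.

The summand never exceeds $3N^{-\theta(\mu-3\eta)}$, while Eq. (7) gives $|a|\,|U_n(\mathcal C)|\,|\mathcal C|\le CN^{\theta(\mu-2\eta)}$. The central classes thus contribute at most $N^{\theta\eta-\eta+o(1)}\le N^{-\eta/2}$ in expected modulus.

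None of the exponents $\theta/2$, $c_1$ and $\eta/2$ depends on $c_2$, and the sum in Eq. (18) has $N^{c_2\log K+o(1)}$ terms. For small $c_2$, Markov's inequality proves the claim.

### C. Growth to a finite width

It remains to show that the nonlinearity does not stop the growth before a width $\delta_0$ is reached, with $\delta_0$ independent of $N,\theta,\eta,\mu$. Suppose, on the contrary, that the jitter (16) gives $\Delta(n)\le\delta_0$ for all $n\le n_*$.

By Eq. (2), the pair $(\tau^e_j-\tau_j,\tau_j^i-\tau_j)$ follows the planar map of homogeneous perturbations, up to an error $O(\Delta(n))$. By (S2), that map is a contraction near the origin in a suitable norm. The pair therefore stays $O(\delta_0)$. For small $\delta_0$, induction shows that Eq. (3) applies up to time $n_*$.

Put $n_1=n_*+1-m_1$ and split Eq. (12) as $x=y+g^{(1)}+g^{(2)}$. The part $g^{(1)}$ collects the terms with $l<n_1$, and $g^{(2)}$ those with $l\ge n_1$.

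*Early terms.* Suppose that $\|g^{(1)}(l)\|_q\le\Lambda^{l-n_*}$ for $l<\min(n,n_1)$. Then Eqs. (10), (12) and (17) give

$$\|g^{(1)}(n)\|_q\le N^{o(1)}\sum_{l<n_1}\Lambda^{n-l}\Lambda^{2(l-n_*)}\le N^{o(1)}\Lambda^{-m_1}\Lambda^{n-n_*}.$$

Since $\Lambda^{-m_1}$ decays as a power of $N$, the induction closes. Hence $\|g^{(1)}(n)\|_q=o(1)$ for all $n\le n_*$.

*Late terms.* Here a loss of $N^{o(1)}$ is too large, so we work in the tree of inputs of $j$. Fix $q_1=1+1/(2\gamma)$ and $q_2=2q_1$. Then $2<q_1<1/\gamma$ and $q_2\ge q+1$. For $n_1\le n\le n_*$, define the local norms

$$[x]_{k,n}=\Big(\sum_{|v|\le n_*+1-n}|x_{j\cdot v}|^{q_k}\Big)^{1/q_k},\qquad k=1,2 .$$

For any function $F$ on words, Hölder's inequality gives

$$\sum_v\Big|\sum_{w\in\mathcal C}F_{vw}\Big|^{q_1}\le|\mathcal C|^{q_1-1}\sum_v\sum_{w\in\mathcal C}|F_{vw}|^{q_1},$$

and no word occurs twice on the right. By Eq. (7), the $\ell^{q_1}$ norm of $L^m$ on the tree of words is therefore at most $C(m+1)^2\Lambda(1/q_1)^m$. This is summable in $m$, because $1/q_1>\gamma$.

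The values of $L^{n-1-l}Q(x(l))$ at depth at most $n_*+1-n$ involve $x(l)$ only at depth at most $n_*+1-l$. Using the quadratic bound in Eq. (3), we obtain

$$[g^{(2)}(n)]_{1,n}\le C_2\max_{n_1\le l<n}[x(l)]_{2,l}^2, \tag{19}$$

where $C_2$ is independent of $\theta,\eta,\mu$.

Next, $|\xi_s|=|h_s(z)|^{p-1}\le\bar h^{\gamma}$, where $\bar h=\max_{s,\pm}|h_s(\pm1)|<1$. Since $q_2\ge q+1$, this gives $\sum_s|\xi_s|^{q_2}\le\bar h^\gamma$. Hence

$$\Big(\sum_w|\xi_w|^{q_2}\Big)^{1/q_2}\le C_3=(1-\bar h^\gamma)^{-1/q_2}.$$

The neurons entering the local norms are distinct, so $[g^{(1)}(n)]_{2,n}\le\|g^{(1)}(n)\|_q=o(1)$. With Eqs. (13) and (18), it follows that

$$[x(n)]_{2,n}\le C_3d+o(1)+[g^{(2)}(n)]_{1,n}. \tag{20}$$

Choose $d=1/(32C_2C_3^2)$. Starting from $g^{(2)}(n_1)=0$, Eqs. (19) and (20) give by induction

$$[x(n)]_{2,n}\le2C_3d,\qquad [g^{(2)}(n)]_{1,n}\le d/8 .$$

Finally, take a slot $s$ with $\xi_s<0$. By Eqs. (13) and (18),

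$$\Delta(n_*)\ge\tau_j(n_*)-\tau_{j\cdot s}(n_*)\ge d(1-\xi_s)-d/4-o(1)>d/2 .$$

This is a contradiction if $\delta_0\le d/2$. Thus, w.h.p., $\varepsilon_N(\delta,\mu)\le N^{-\theta(\mu-3\eta)}$ for all $\delta\le\delta_0$. Letting $\theta\uparrow\gamma$ and $\eta\downarrow0$ completes the proof of the theorem. ∎

## V. Application

We take the short-pulse setting of Ref. [1]: $\Gamma=\Phi+0.1$ on $(-0.1,0.9)$, $J=0.03$, $t_r=0.03$, $g=5$, $\alpha=100$, $K_e=800$ and $K_i=200$. Neglecting the exponentially small fields at time $\bar t$, we have $A_e=A_i=0$. The matrix $L_0$ then has rank one, so (S2) holds, and

$$\Lambda(1/2)=|R|+\sqrt{\kappa_e^2/K_e+\kappa_i^2/K_i}.$$

The phase equation is linear. With $\mathcal E=JK_ee^{-\alpha t_r}$ and $\mathcal I=gJK_ie^{-\beta t_r}$, it gives

$$R=[1+0.1(\alpha\mathcal E-\beta\mathcal I)]e^{\mathcal E-\mathcal I},\qquad \kappa_i=0.1\beta\mathcal Ie^{\mathcal E-\mathcal I}+\mathcal I\int_0^1e^{\mathcal Eu^{\alpha/\beta}-\mathcal Iu}\,du .$$

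Numerical quadrature and Eq. (1) yield the following illustrative values.

| $\beta$ | $R$ | $\kappa_e$ | $\kappa_i$ | $\Lambda(1/2)$ | $\gamma$ |
|---|---|---|---|---|---|
| 50 | −0.08 | −0.11 | 1.20 | 0.17 | 0.06 |
| 55 | −0.19 | −0.23 | 1.42 | 0.30 | 0.12 |
| 60 | −0.39 | −0.43 | 1.82 | 0.52 | 0.22 |
| 65 | −0.68 | −0.78 | 2.46 | 0.86 | 0.39 |

The quantity $\Lambda(1/2)$ reaches $1$ at $\beta\approx66.7$, where $\gamma$ reaches $1/2$. This agrees with the stability boundary $\beta=67$ found by diagonalization in Ref. [1]. In this example, (S3) therefore holds up to the observed transition. The values of $\gamma$ refer to $N\to\infty$ at fixed $K$, and need not be accurate for the simulated size $N=10^4$.

Two comparisons show where the effect comes from. If all neurons share the same inputs, as in a mean-field network, then $\Pi P_s=0$ and $\Pi L^n=D^n\otimes\Pi$. Under (S1) and (S2), the argument of Sec. IV A with $q=\infty$ then gives a tolerance bounded below uniformly in $N$. If instead the network is purely inhibitory and $0<R<1$, each line of Eq. (2) is a weighted average near synchrony. The range of the components cannot then increase, whatever the wiring.

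## VI. Conclusions and open problems

Under (S1)–(S3), the synchronous state of a sparse random excitatory–inhibitory network has a linear stability margin independent of $N$. Its worst-case jitter tolerance nevertheless vanishes as $N^{-\gamma+o(1)}$. Both facts follow from the function $\Lambda(\theta)$: its value at $1/2$ enters the bound on the Floquet multipliers, and the point where it crosses $1$ is $\gamma$.

The theorem shows that all jitters below the threshold lie in the basin of attraction. Above the threshold, it shows that some jitter produces a finite excursion within $O(\log N)$ periods. It does not decide whether the network then returns to synchrony or moves to the asynchronous regime.

We have proved that (S3), together with (S1) and (S2), is sufficient for linear stability, but not that it is necessary. A lower bound matching Eq. (11) would be a two-population analogue of the spectral-edge theorem of Ref. [16].

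Finally, the jitter of Sec. IV B is tailored to the wiring. For independent, centred and bounded jitter, Eq. (10) with $q=2$ and Hoeffding's inequality limit the linear amplification to $N^{o(1)}$. Simulations with random initial conditions can therefore miss the effect. The nonlinear threshold for such random jitter remains open.
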